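# Sharp limits of the iterative integrative $R$-learner with purely random forests

Claude

*Autonomous unpublished manuscript*

## Abstract

The integrative $R$-learner of Wu and Yang (2022) estimates a heterogeneous treatment effect (HTE) from a trial of size $n$ and a confounded observational study of size $m$. Its series version comes with a guarantee of consistency and no loss of efficiency. Its machine learning version alternates between a random forest for the HTE and another for the confounding function. We show that the guarantee does not extend to this iteration. We work with $d\ge3$ uniform covariates, known nuisance functions, tuning fixed in advance, and a class of purely random forests that includes Mondrian forests. Once $m\gg n^{d/(d-2)}$, the iteration is inconsistent at every depth of the two forests and every number of passes, even for infinitely smooth functions. For Hölder exponents at most one, we determine its best worst-case risk up to logarithms for all $m\ge n$, allowing the initial value to depend arbitrarily on the observational data. In particular, for $d\ge5$ the iteration realizes at most a fraction $2/(d-2)$ of the saving in trial size, on the logarithmic scale, that a smoother confounding function makes possible.

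**Keywords:** Backfitting; Causal inference; Hidden confounding; Lower bound; Random forest

## 1. Introduction

A randomized controlled trial (RCT) identifies the HTE $\tau$ but is often too small to estimate it well. A large observational study (OS) estimates $\tau+c$, where $c$ is the confounding function. If $c$ is simpler than $\tau$, the two sources together should need far fewer randomized subjects than the RCT alone.

Wu and Yang (2022) pursue this idea by fitting $\tau$ and $c$ jointly, with separate regularizers. Their Theorem 1 states that a series implementation is consistent and no less efficient than its RCT-only counterpart. For general learners they give an iteration, their Algorithm 2, which they apply with random forests. They also propose letting $n/m\to0$, and leave open risk bounds for fixed $n$ and growing $m$.

We give such bounds for the iteration with purely random forests, whose partitions are drawn independently of the data. The risk is not monotone in $m$. The reason is that the HTE forest smooths the current estimate at every pass, while the RCT corrects only a fraction $n/(n+m)$ of it. Deeper trees reduce the accumulated smoothing, but they admit more noise and eventually run out of points. This produces two error terms that grow with $m$. No confounding learner in our class removes them, and neither does early stopping.

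*Related work*. The loss of Wu and Yang extends that of Nie and Wager (2021), and their initial value comes from Kallus et al. (2018). The iteration is a form of backfitting. Buja et al. (1989) interpreted backfitting with symmetric smoothers as penalized least squares, which motivates our Lemma 5. Rice (1986) showed that fitting two components jointly can force undersmoothing.

The closest results concern label propagation (Zhu et al., 2003), to which the iteration reduces when the confounding learner interpolates. Nadler et al. (2009) showed that it degenerates with abundant unlabeled data. For bandwidth $h$ and label fraction $\rho$, Calder et al. (2020) located the transition at $\rho\asymp h^2$ and obtained errors of order $h/\sqrt\rho$ up to logarithms. We owe this scale to them. They treat the converged solution, with noiseless labels and bandwidths above the connectivity threshold. Our lower bound covers a second learner, noise, every number of passes and every bandwidth. All four are needed to rule out a repair by tuning. The role of dimension four resembles its role in Laplacian smoothing (Green et al., 2021).

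Section 2 gives the model and Section 3 the estimators. Section 4 states the results, Section 5 compares other methods, and Section 6 discusses limitations. Proofs are in the appendices.

## 2. Data sources and model assumptions

Let $m\ge n\ge1$, $N=n+m$ and $d\ge3$. Put $S_i=1$ for RCT subjects and $S_i=0$ for OS subjects. Subjects are independent. For each one, draw independently $X$ uniform on $[0,1]^d$, a hidden $U\sim\mathrm{Bernoulli}(1/2)$, and $\eta\sim\mathcal N(0,1/4)$. The potential outcomes are
$$Y(a)=(a-\tfrac12)\tau(X)+(1-S)(U-\tfrac12)c(X)+\eta .$$
Treatment $A$ is an independent fair coin in the RCT and equals $U$ in the OS. We observe $Y=Y(A)$.

This model satisfies the ignorability, overlap, transportability and constant-variance assumptions of Wu and Yang. The propensity score is $1/2$ and $\mathbb E(Y\mid X,S)=0$. We give both nuisance functions to the algorithm. Its weights are then constant, and its pseudo-outcomes are
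$$Z_i=\frac{Y_i}{A_i-1/2}=\tau(X_i)+(1-S_i)c(X_i)+\xi_i,\qquad \xi_i\sim\mathcal N(0,1).$$

Write $|x-x'|$ for the maximum distance. The norm $\|\cdot\|$ is Euclidean for vectors and $L^2[0,1]^d$ for functions. We identify a function with its values at the $X_i$ when an operator on $\mathbb R^N$ acts on it. The Hölder ball $\mathcal H^s$ consists of functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by one, the highest being $(s-\lceil s\rceil+1)$-Hölder with constant one. We assume $\tau\in\mathcal H^\gamma$ and $c\in\mathcal H^\kappa$.

## 3. The iterative integrative $R$-learner

### 3.1. Forests for the HTE

A forest is the law of a random finite partition $\Pi$ of the cube. Let $\Pi(x)$ be the leaf containing $x$. The fit to $w\in\mathbb R^N$ is
$$\mathcal Tw(x)=\sum_jT(x,j)w_j,\qquad T(x,j)=\mathbb E_\Pi\frac{1\{X_j\in\Pi(x)\}}{\#\{i:X_i\in\Pi(x)\}} .$$
As in Mourtada et al. (2020), an empty leaf predicts zero. The matrix $T=(T(X_i,j))$ is the mean of the orthogonal projections $P_\Pi$ that average within leaves. Hence it is symmetric, stochastic and positive semidefinite. Fix a constant $K\ge3d$.

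**Assumption 1** *The partition is independent of the data. For some resolution $h\in(0,1]$ and all $x,x'$,*
$$\mathbb P\{\Pi(x)\ne\Pi(x')\}\le K|x-x'|/h,\qquad \mathbb P\{\operatorname{diam}\Pi(x)\le Kh\}\ge1/2 .$$

Mondrian forests with lifetime $1/h$ qualify. Their separation probability is at most $d|x-x'|/h$, and their mean squared leaf diameter is at most $4dh^2$ (Mourtada et al., 2020, Fact 2 and Corollary 1).

The *shifted-grid forest*, a variant of one in Arlot and Genuer (2014), also qualifies. For $h\le1/3$, it cuts each axis at the points of $h(u+\mathbb Z)\cap[h,1-h]$, with independent uniform shifts $u\in[0,1]$. All sides of its leaves have length in $[h,2h]$.

### 3.2. The iteration

Let $D=\operatorname{diag}(S_i)$ and $Q=I-D$. Starting from a vector $c^0$ supported on the OS, Algorithm 2 of Wu and Yang computes
$$w^b=Z-c^{b-1},\qquad \hat\tau^b=\mathcal Tw^b,\qquad c^b=C(Z-Tw^b),\qquad b=1,\dots,B,\tag{1}$$
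and returns $\hat\tau^B$. Here $C$ is the smoother matrix of the confounding learner. Let $\mathcal AZ$ be the affine least squares fit to the RCT pairs $(X_i,Z_i)$, with minimum-norm coefficients.

**Assumption 2** *(a) The matrix $C=QCQ$ depends only on the covariates. It is symmetric and positive semidefinite, with nonnegative entries and row sums at most one. (b) $c^0=Q(f_0-\iota\mathcal AZ)$, where $\iota\in\{0,1\}$ and $f_0$ is any function of the covariates and the OS data.*

Part (a) covers forests of any depth fitted to the OS, including the interpolating case $C=Q$. Part (b) covers the zero initial value and the affine initial value of Kallus et al. (2018).

We call (1) an *allowed iteration* if both assumptions hold and $B$ is deterministic. Our lower bounds also hold if each step draws finitely many fresh trees. Indeed, averaging the output over those trees gives (1), and Jensen's inequality applies.

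## 4. Theoretical analysis

Define the best worst-case risk
$$R^*(n,m)=\inf_{\text{allowed iterations}}\ \sup_{\tau\in\mathcal H^\gamma,\,c\in\mathcal H^\kappa}\mathbb E\|\hat\tau^B-\tau\|^2 .$$
The infimum includes both learners, the initial value and $B$. Put
$$s=\max(\gamma,\kappa),\qquad \rho=\frac nN,\qquad n_{\rm eff}=n\,\rho^{(d-4)_+/2},\qquad q=\frac{N^{1-2/d}}{n}.$$
Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,K,\gamma,\kappa$.

**Theorem 1** *For all $\gamma,\kappa>0$,*
$$R^*(n,m)\gtrsim\min\Big[1,\ N^{-\frac{2\gamma}{2\gamma+d}}+n_{\rm eff}^{-\frac{2s}{2s+d}}+\big\{q\log^{2/d}(e+1/q)\big\}^{s}\Big].$$

**Theorem 2** *Let $\gamma,\kappa\in(0,1]$. Put $\phi=\log(e/\rho)$ if $d=4$, and $\phi=1$ otherwise. Then*
$$R^*(n,m)\lesssim\min\Big[1,\ N^{-\frac{2\gamma}{2\gamma+d}}+(n_{\rm eff}/\phi)^{-\frac{2s}{2s+d}}+\big\{q\log^{2/d}N\big\}^{s}\Big].$$
*A shifted-grid forest attains this bound. If $\kappa\le\gamma$, one can take $c^0=0$.*

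The bounds agree up to logarithms. They agree up to constants if $d\ne4$ and $q$ is at most a fixed negative power of $N$. For $\kappa>\gamma$, Theorem 2 uses a specially designed initial value. Its purpose is to show that Theorem 1 is sharp, and it is not a practical recommendation.

**Corollary 3**

*(a) Let $n\to\infty$ and $m/n^{d/(d-2)}\to\infty$, and put $g(x)=\cos2\pi x_1$. No sequence of allowed iterations is mean-square consistent under both $(\tau,c)=(0,0)$ and $(\tau,c)=(g,-g)$.*

*(b) Let $d\ge5$ and $\kappa\le\gamma$. If $n\to\infty$ and $m/n\to\infty$, however slowly, then $R^*(n,m)\,n^{2\gamma/(2\gamma+d)}\to\infty$.*

*(c) Let $\gamma<\kappa\le1$ and $\Delta=d/\gamma-d/\kappa$. Let $n(\varepsilon)$ be the least $n$ for which $R^*(n,m)\le\varepsilon^2$ for some $m\ge n$. Then*
$$\lim_{\varepsilon\to0}\frac{\log n(\varepsilon)}{\log(1/\varepsilon)}=2+\frac d\gamma-\min\Big\{\Delta,\ \frac{2\Delta}{d-2},\ \frac{2\Delta+4}{d}\Big\}.$$

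With ten covariates, consistency thus fails beyond $m=n^{5/4}$. Part (b) says that the iteration falls behind the RCT-only rate much earlier. Part (c) concerns the favorable case of a smoother confounding function, with the OS size chosen optimally. The RCT alone has exponent $2+d/\gamma$, and an unrestricted estimator saves all of $\Delta$ (Section 5). For $d=10$, $\gamma=1/2$ and $\kappa=1$, these exponents are $22$ and $12$, while that of the iteration is $19.6$.

The threshold $q\asymp1$ also affects forests that adapt to the outcomes, provided they seldom separate neighboring points.

**Theorem 4** *Let $N\ge100\cdot6^d$, $(\tau,c)=(g,-g)$ and $\xi=0$. Start (1) from any $c^0$ with $\|c^0\|_\infty\le1$, for instance the truth. Let $T$ and $C$ be forests that may change at every pass and depend on all the data. Suppose each HTE forest separates any two points within distance $20N^{-1/d}$ with probability at most $1/16$. Then, with probability at least $0.99$, for every $B$,*
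$$\#\big\{b\le B:\|\hat\tau^b-\tau\|^2\le1/1536\big\}\le2048\,(B/q+N^{2/d}).$$
*In particular, on this event the iterates cannot converge to $\tau$ if $q>2048$.*

The proof of Theorem 1 has three steps.

a) The response to a bounded change in the RCT outcomes has total between-tree variance $O(n)$, for every $C$ and $B$.

b) Reproducing an oscillation of wavelength $r$ takes between-tree variance at least of order $Nh^2/r^2$. So wavelengths well below $h/\sqrt\rho$ are lost. A percolation argument proves this down to a constant number of points per leaf.

c) The RCT noise contributes variance at least of order $\rho/(Nh^d)$, and very small leaves are empty. These two facts prevent us from shrinking $h$.

## 5. Other methods

For $s\le1$, a tuned Mondrian forest on $n$ points has risk $O(n^{-2s/(2s+d)})$ over $\mathcal H^s$ (Mourtada et al., 2020, Theorem 2). No estimator does better, and this minimax lower bound holds for every $s>0$ (Stone, 1982). The RCT-only rate is therefore $n^{-2\gamma/(2\gamma+d)}$.

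For $\gamma<\kappa\le1$, consider the known two-step approach (Kallus et al., 2018; Du et al., 2017). Fit a Mondrian forest $\hat\omega$ to $\omega=\tau+c$ on the OS. Return $\hat\omega+\Phi(Z-\hat\omega)$, where $\Phi$ is a Mondrian forest on the RCT. The error is
$$(\hat\omega-\omega)+\Phi(\omega-\hat\omega)+\{\Phi(\xi-c)+c\}.$$
Jensen's inequality within leaves gives $\mathbb E\|\Phi f\|^2\le\|f\|^2$ for fixed $f$. The risk is thus $O(m^{-2\gamma/(2\gamma+d)}+n^{-2\kappa/(2\kappa+d)})$. The losses in Corollary 3 are therefore caused by the iteration, since the same forests avoid them when used once each.

## 6. Discussion

In our model, the guarantee for the series integrative $R$-learner cannot be carried over to its iterative version. Two limitations remain.

First, Theorem 1 does not cover Breiman's forests, which Wu and Yang use in their application, or tuning by cross-validation. Theorem 4 allows adaptive splits and tuning, but only without noise or resampling and under its separation condition. Our constants are large, and we draw no conclusion about that application.

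Second, when $\kappa>\gamma$, the best rate from a zero or affine initial value may be worse than $R^*$. We have not determined it.

# Supplementary Material

## Outline of the appendices

Appendices A–D prove Theorem 1, Theorem 2, Corollary 3 and Theorem 4, in that order. Throughout, $k=Nh^d$, $\ell=h/\sqrt\rho$ and $g_J(x)=\cos2\pi Jx_1$. Note that
$$\ell^2=qk^{2/d},\qquad \rho/k=\rho^{2-d/2}/(n\ell^d).\tag{S1}$$

## Appendix A. Proof of Theorem 1

By (1), $w^{b+1}=DZ+(Q-C)Z+CTw^b$. Therefore
$$\hat\tau^B=HZ+\iota H_0Z+(\text{a function of the covariates and the OS data}),\tag{S2}$$
where
$$Hy=\mathcal T\sum_{b=0}^{B-1}(CT)^bDy,\qquad H_0y=\mathcal T(CT)^{B-1}Q\mathcal Ay .$$
Define the between-tree variances
$$V_i(w)=\mathbb E_\Pi(P_\Pi w-Tw)_i^2,\qquad V(w)=\sum_iV_i(w)=w^{\mathsf T}(T-T^2)w .$$
We first bound $V$ from above and from below.

**Lemma 5** *If $y=Dy$ and $w=\sum_{b<B}(CT)^by$, then $\|w\|_\infty\le\|y\|_\infty$ and $V(w)\le\|y\|^2/4$.*

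**Proof** The partial sums follow the recursion $w\mapsto y+CTw$. Its two terms have disjoint supports, so the first claim follows by induction.

Put $M=T^{1/2}CT^{1/2}$, $p(t)=\sum_{b<B}t^b$ and $z=T^{1/2}w=p(M)T^{1/2}y$. Since $0\preceq C\preceq Q$, the spectrum of $M$ lies in $[0,1]$, and $I-M\succeq I-T+T^{1/2}DT^{1/2}$. Also $(1-t)p(t)^2\le p(t)$ on $[0,1]$. Hence
$$V(w)+\|DTw\|^2\le z^{\mathsf T}(I-M)z\le y^{\mathsf T}T^{1/2}p(M)T^{1/2}y=y^{\mathsf T}DTw\le\|y\|\,\|DTw\|.$$
Maximizing over $\|DTw\|$ gives the second claim. ∎

In particular, $H$ has nonnegative weights that sum to at most one.

**Lemma 6** *Let $J,L$ be positive integers with $L$ divisible by $3$. Put $\delta=1/(2JL)$ and assume $N\delta^d\ge100$. There is an event, determined by the covariates and of probability at least $1-2\cdot16^{-L}$, on which the following holds. For every forest that separates points within distance $2\delta$ with probability at most $1/16$, and every $w\in[-1,1]^N$,*
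$$\|\mathcal Tw-g_J\|^2\le1/1536\quad\Longrightarrow\quad V(w)\ge N/(8192L^2).$$

**Proof** Divide the cube into boxes of side $\delta$. Call a box *full* if it contains at least $N\delta^d/2$ sample points. By the Chernoff bound for their total count, $r$ given boxes all fail to be full with probability at most $e^{-100r/8}$.

Group the boxes into $L\times L\times1\times\dots\times1$ *sheets*. Along $x_1$, which we call left to right, each sheet spans an interval $[j/(2J),(j+1)/(2J)]$. Thus $|g_J|\ge1/2$ on its two outer thirds, with opposite signs.

We count crossings by a standard percolation argument (see Kesten, 1982). Suppose a sheet has fewer than $L/2$ disjoint left-to-right paths of face-adjacent full boxes. By Menger's theorem, deleting fewer than $L/2$ full boxes destroys all such paths. By planar duality, there is then a self-avoiding top-to-bottom path of deleted or non-full boxes, with diagonal steps allowed. At least half of its first $L$ boxes are not full. A union bound over these initial segments and their subsets gives probability at most
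$$L\,8^{L}\,2^Le^{-100L/16}\le(32e^{-6.25})^L\le16^{-L}.$$
By Markov's inequality, with probability at least $1-2\cdot16^{-L}$, at least half of the sheets have $L/2$ or more disjoint paths. This is our event. On it there are at least $\delta^{-d}/(4L)$ disjoint paths in total.

Let $f=\mathcal Tw$ satisfy $\|f-g_J\|^2\le1/1536$. Call a box *inaccurate* if $|f-g_J|>1/8$ throughout it, and *accurate* otherwise. There are at most $\delta^{-d}/24$ inaccurate boxes. Each path has at least $L/3$ boxes in each outer third. Hence at least $\delta^{-d}/(8L)$ paths have an accurate box in both outer thirds. Tree predictions lie in $[-1,1]$, so $f$ varies by at most $1/8$ within a box. Each of these paths therefore contains a box on which $f\ge1/4$ and one on which $f\le-1/4$.

In every full box choose a sample point minimizing $V_i=V_i(w)$. Chosen points $i,j$ in adjacent boxes share a leaf with probability at least $1/2$, and then $(P_\Pi w)_i=(P_\Pi w)_j$. It follows that
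$$\tfrac12\{f(X_i)-f(X_j)\}^2\le2V_i+2V_j .$$
Summing increments along one of our paths gives $1/2\le4\sum\sqrt{V_i}$. The sum of $V_i$ over all chosen points is at most $2V(w)/(N\delta^d)$. Summing over paths and applying Cauchy–Schwarz,
$$\frac{\delta^{-d}}{16L}\le4\Big\{\delta^{-d}\,\frac{2V(w)}{N\delta^d}\Big\}^{1/2}.$$
This rearranges to the claim. ∎

**Proof of Theorem 1** Fix an allowed iteration with worst-case risk $R<\infty$.

*Step 1: reduction to $H$.* If $c=0$, the data are $N$ regression observations of $\tau$. If $c=-\tau$, the OS carries no information, and $\tau$ may range over a fixed multiple of $\mathcal H^s$. The minimax bound quoted in Section 5 gives
$$R\gtrsim N^{-2\gamma/(2\gamma+d)}+n^{-2s/(2s+d)}\ge1/n.\tag{S3}$$

Let $\psi(x)=(1,x)$. By Chebyshev's inequality, outside an event of probability $O(1/n)$, the normalized RCT Gram matrix of $\psi$ has smallest eigenvalue $\gtrsim1$. In that case
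$$\|H_0y\|_\infty\le\|\mathcal Ay\|_\infty\lesssim\Big\|n^{-1}\sum_{S_i=1}\psi(X_i)y_i\Big\|.$$
For $y=\xi$ or $y=g_J$, the summands are centered, because $g_J$ is orthogonal to affine functions. The right side then has second moment $O(1/n)$. On the exceptional event we still have $\|Hg_J-g_J\|\le2$ and $\mathbb E(\|H\xi\|^2\mid X)\le1$.

Take $\alpha\asymp J^{-s}$ with $\alpha g_J\in\mathcal H^\gamma\cap\mathcal H^\kappa$. Couple the models $(0,0)$ and $(\alpha g_J,-\alpha g_J)$ through the same random variables. Their OS data coincide, so by (S2) their outputs differ by $\alpha(H+\iota H_0)g_J$. Similarly, reversing the sign of the RCT noise preserves the law and changes the output by $2(H+\iota H_0)\xi$. The triangle inequality and (S3) now give
$$J^{-2s}\,\mathbb E\|Hg_J-g_J\|^2+\mathbb E\|H\xi\|^2\lesssim R+1/n\lesssim R.\tag{S4}$$

*Step 2: empty leaves.* Suppose $(Kh)^d\le1/2$. The leaf of any $x$ is empty with probability at least $\frac12\{1-(Kh)^d\}^N\ge p:=\frac12e^{-2K^dk}$. Thus $\mathbb E|Hg_1(x)|\le1-p$. The set where $|g_1|\ge1-p/2$ has measure $\gtrsim p$, so $\mathbb E\|Hg_1-g_1\|^2\gtrsim p^3$. Hence
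$$R\gtrsim e^{-6K^dk}.\tag{S5}$$
If $(Kh)^d>1/2$, then (S5) follows from (S3). So the theorem holds when $k<k_0:=100(76K)^d$. Assume from now on that $k\ge k_0$.

*Step 3: bias.* We find $J$ such that
$$1/J\gtrsim\min(1,\ell),\qquad \mathbb E\|Hg_J-g_J\|^2\gtrsim1.\tag{S6}$$

If $\sqrt\rho>1/192$, take $J=\lceil8K/h\rceil$. By Assumption 1 and Lemma 5, $Hg_J$ is $(2K/h)$-Lipschitz. It therefore varies by at most $1/4$ along each period of $g_J$. This gives $\|Hg_J-g_J\|\ge2^{-1/2}-1/4$, and $1/J\gtrsim h\gtrsim\ell$.

Otherwise put
$$G=3\lceil6K/h\rceil,\qquad L=3\Big\lfloor\tfrac13\min\Big(G,\frac1{64\sqrt\rho}\Big)\Big\rfloor,\qquad J=\lceil G/L\rceil .$$
Then $L\ge3$, $G\le JL\le2G$ and $1/J\gtrsim\min(1,\ell)$. Moreover $h/(76K)\le\delta\le h/(36K)$, so Lemma 6 applies. The vector $w=\sum_{b<B}(CT)^bDg_J$ has $V(w)\le n/4$ by Lemma 5, whereas $N/(8192L^2)\ge n/2$. Thus $\|Hg_J-g_J\|^2>1/1536$ on the event of Lemma 6. This proves (S6).

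*Step 4: variance.* The weight of RCT subject $j$ in $H$ at $x$ is at least $T(x,j)$. By exchangeability,
$$\mathbb E\|H\xi\|^2\ge\rho\int\mathbb E\sum_{j=1}^NT(x,j)^2\,dx .$$
Let $I_x=\{j:|X_j-x|\le Kh\}$, so that $\mathbb E|I_x|\le(2K)^dk$. With probability at least $1/2$, some sample point lies within $h/(4K)$ of $x$. In that case, by Assumption 1, the leaf of $x$ is nonempty and of diameter at most $Kh$ with probability at least $1/4$. Hence $\mathbb E\sum_{j\in I_x}T(x,j)\ge1/8$. Cauchy–Schwarz gives $\mathbb E\sum_jT(x,j)^2\gtrsim1/k$.

*Step 5: conclusion.* By (S4), Steps 3 and 4 give
$$R\gtrsim\min(1,\ell)^{2s}+\rho/k.\tag{S7}$$
For $d\ge4$, (S1) says $\rho/k=1/(n_{\rm eff}\ell^d)$. Minimizing over $\ell$ yields $R\gtrsim\min(1,n_{\rm eff}^{-2s/(2s+d)})$. For $d=3$ this is contained in (S3).

Finally, let $\Lambda=\log(e+1/q)$. If $k\ge s\Lambda/(12K^d)$, then (S1) and (S7) give $R\gtrsim\min\{1,(q\Lambda^{2/d})^s\}$. Otherwise (S5) gives $R\gtrsim(e+1/q)^{-s/2}$, which implies the same bound. Together with (S3), this proves the theorem. ∎

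## Appendix B. Proof of Theorem 2

Use $C=Q$ and a shifted-grid forest with $1/h\ge3$ an integer. Put $v=\phi/(n_{\rm eff}\ell^d)$. By (S1), $v$ equals $\sqrt\rho/k$ for $d=3$ and $\rho\phi/k$ for $d\ge4$. In particular $v\lesssim1/k$.

**Lemma 7** *Suppose $s\le1$ and $\min(k,n)\ge A_0\log N$ for a large constant $A_0$. With probability at least $1-2/N$ over the covariates, no leaf is empty and $\|(QT)^b\|_{\rm op}\le(1-\rho/4)^{b-1}$ for all $b\ge1$. On the same event, $H_\infty=\lim_{B\to\infty}H$ satisfies*
$$\sup_{f\in\mathcal H^s}\|H_\infty f-f\|\lesssim\ell^s,\qquad \mathbb E(\|H_\infty\xi\|^2\mid X)\lesssim v+1/n .$$

**Proof** *Step 1: return probabilities.* Divide the cube into boxes of side $h/(4d)$. With probability at least $1-1/N$, every box count is within a factor two of its mean. Every leaf then contains $\asymp k$ points. So $T_{ij}\lesssim1/k$ for all pairs, and $T_{ij}\gtrsim1/k$ for points in equal or face-adjacent boxes. Jensen's inequality gives
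$$\|\mathcal Tf\|^2\lesssim N^{-1}\mathbb E_\Pi\|P_\Pi f\|^2=N^{-1}\|T^{1/2}f\|^2.\tag{S8}$$

Let $\mathcal E(f)=f^{\mathsf T}(I-T)f=\frac12\sum T_{ij}(f_i-f_j)^2$. Up to a constant, it dominates the within-box sum of squares plus $k$ times the sum of squared differences of adjacent box means. For an integer $1\le r\le4d/h$, group the boxes into rectangular blocks with between $r$ and $2r$ boxes per side. The grid graph of each block has spectral gap $\gtrsim r^{-2}$, so the within-block sum of squares is $\lesssim r^2\mathcal E(f)$. Each block has $\gtrsim kr^d$ points. Therefore
$$\|f\|^2\lesssim r^2\mathcal E(f)+\|f\|_1^2/(kr^d).$$

We apply the argument of Nash (1958). Let $e_i$ be a coordinate vector and $a_t=\|T^te_i\|^2$. The vector $f=T^{2t}e_i$ has $\|f\|_1=1$ and, by the spectral theorem, $\mathcal E(f)\le a_t/t$. Take $r=\min(\lfloor\theta\sqrt t\rfloor,4d/h)$ with $\theta$ a small constant. For $t\ge\theta^{-2}$,
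$$a_{2t}\le2^{-d/2-1}a_t+O(k^{-1}t^{-d/2}+N^{-1}).$$
Also $a_t\le T_{ii}\lesssim1/k$ for all $t\ge1$. Induction along powers of two and the monotonicity of $(T^t)_{ii}$ give
$$(T^t)_{ii}\lesssim k^{-1}t^{-d/2}+N^{-1},\qquad t\ge1.$$
Let $\Sigma=(1+\rho)I-T$. Expanding in powers of $T$, we obtain
$$(T\Sigma^{-1})_{ii}=\sum_{t\ge1}\frac{(T^t)_{ii}}{(1+\rho)^t}\lesssim\frac1k+\frac1n,\qquad \rho\,(T\Sigma^{-2})_{ii}=\rho\sum_{t\ge1}\frac{t\,(T^t)_{ii}}{(1+\rho)^{t+1}}\lesssim v+\frac1n.\tag{S9}$$

*Step 2: a spectral bound.* Put $F=T^{1/2}D$ and
$$W=I-T+FF^{\mathsf T}=I-T^{1/2}QT^{1/2}.$$
Given the unordered pooled covariates, the RCT is a uniformly random subset of size $n$. Hence $\Sigma^{-1/2}W\Sigma^{-1/2}$ is a sum of $n$ matrices sampled without replacement from
$$\Sigma^{-1/2}\{T^{1/2}e_ie_i^{\mathsf T}T^{1/2}+(I-T)/n\}\Sigma^{-1/2},\qquad i\le N.$$
They are positive semidefinite, with norm at most some $\beta\lesssim1/k+1/n$ by (S9). The expected sum has smallest eigenvalue $\mu\ge1/2$, because $\rho T+I-T\succeq\Sigma/2$.

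The matrix Chernoff inequality (Tropp, 2011, Theorem 2.2) states that such a sum has smallest eigenvalue at most $\mu/2$ with probability at most $N(2/e)^{\mu/(2\beta)}$. So, outside a further event of probability $1/N$,
$$W\succeq\Sigma/4\succeq\rho I/4.\tag{S10}$$
The bound on $(QT)^b=QT^{1/2}(I-W)^{b-1}T^{1/2}$ follows. Moreover $H_\infty y=\mathcal Tw$, where $w=Dy+QTw$ and hence $T^{1/2}w=W^{-1}Fy$.

*Step 3: variance.* Since $W+\rho I=\Sigma+FF^{\mathsf T}$,
$$W^{-1}F=(I+\rho W^{-1})\,\Sigma^{-1}F\,(I+F^{\mathsf T}\Sigma^{-1}F)^{-1}.$$
The outer factors have operator norms at most $5$ and $1$. By (S8) and (S9),
$$\mathbb E(\|H_\infty\xi\|^2\mid X)\lesssim\frac1N\|\Sigma^{-1}F\|_{\rm Frob}^2=\frac1N\sum_{S_i=1}(T\Sigma^{-2})_{ii}\lesssim v+\frac1n .$$

*Step 4: bias.* Let $f$ be $\lambda$-Lipschitz and put $z=W^{-1}Ff-T^{1/2}f$. Then
$$Wz=-T^{1/2}(I-T)f+F(I-T)f.$$
Both $\mathcal E(z)$ and $\|F^{\mathsf T}z\|^2$ are at most $z^{\mathsf T}Wz$. Cauchy–Schwarz on each term gives $z^{\mathsf T}Wz\le2\{z^{\mathsf T}Wz\;\mathcal E(f)\}^{1/2}$. Leaves have diameter at most $2h$, so $\mathcal E(f)\lesssim N\lambda^2h^2$. By (S10), $\|z\|^2\lesssim N\lambda^2\ell^2$. With (S8) and $\|\mathcal Tf-f\|\le2\lambda h$, we get $\|H_\infty f-f\|\lesssim\lambda\ell$.

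For $f\in\mathcal H^s$, the function $x\mapsto\inf_{x'}\{f(x')+\ell^{s-1}|x-x'|\}$ is $\ell^{s-1}$-Lipschitz and uniformly within $\ell^s$ of $f$. Since $H_\infty$ contracts the supremum norm, the bias bound follows. ∎

**Proof of Theorem 2** The choice $B=1$, $c^0=0$ has risk $O(1)$. We may therefore assume that $N$ is large and $q\le1$. Then $n\ge N^{1/3}\ge A_0\log N$. Put
$$\ell_*=\max\{(\phi/n_{\rm eff})^{1/(2s+d)},\ \sqrt q\,(A_0\log N)^{1/d}\},\qquad h_0=\min\{\sqrt\rho\,\ell_*,\ N^{-1/(2\gamma+d)}\},$$
and take $h=1/\lfloor1/h_0\rfloor$. Then $k\ge A_0\log N$. If $h_0=\sqrt\rho\,\ell_*$, we have $v\le\ell_*^{2s}$. Otherwise $v\lesssim1/k\le N^{-2\gamma/(2\gamma+d)}$. In both cases,
$$h^{2\gamma}+\ell^{2s}+v+1/n\lesssim N^{-2\gamma/(2\gamma+d)}+\ell_*^{2s},\tag{S11}$$
which is the claimed rate.

The estimators below have conditional risk $O(1)$ for every design, so events of probability $O(1/N)$ can be ignored. On the event of Lemma 7, convergence in $B$ is uniformly geometric. A large deterministic $B$ thus lets us replace $H$ by $H_\infty$.

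*Case $\kappa\le\gamma$.* With $c^0=0$, the output is $HZ+\mathcal T(QT)^{B-1}QZ$, which tends to $H_\infty(\tau+\xi)$. Lemma 7 and (S11) complete the proof.

*Case $\kappa>\gamma$.* Let $\hat\omega$ be the histogram estimate of $\omega=\tau+c$ from the OS, with cells of side $\asymp m^{-1/(2\gamma+d)}$ and value zero in empty cells. With probability at least $1-1/N$, all cells have at least half their expected count. The conditional mean squared error of $\hat\omega$ is then $\lesssim N^{-2\gamma/(2\gamma+d)}$ at every point.

For $B\ge2$, with $+$ denoting the pseudoinverse, set
$$y=\hat\omega-\sum_{b<B}(QT)^bD\hat\omega,\qquad c^0=QZ-\{(QTQ)^{B-1}\}^{+}y .$$
The vector $y$ is supported on the OS. The initial value uses no RCT outcome, so it is allowed. It gives $w^B=\sum_{b<B}(QT)^bDZ+y'$, where $y'$ is the projection of $y$ on the range of $QTQ$.

The difference $y-y'$ is supported on the OS and lies in the kernel of $QTQ$. Hence $\mathbb E_\Pi\|P_\Pi(y-y')\|^2=0$, and so $\mathcal Ty'=\mathcal Ty$. Therefore $\hat\tau^B=\mathcal T\hat\omega+H(Z-\hat\omega)$, and
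$$\hat\tau^B-\tau=(\mathcal T\omega-\omega)+(\mathcal T-H)(\hat\omega-\omega)-(Hc-c)+H\xi .$$
The first term is $O(h^\gamma)$. The second has mean square $\lesssim N^{-2\gamma/(2\gamma+d)}$ by Jensen's inequality, since the weights of $\mathcal T$ and $H$ depend only on the covariates. Lemma 7 bounds the last two, and (S11) completes the proof. ∎

## Appendix C. Proof of Corollary 3

(a) Here $q\to\infty$. If $k<k_0$, Step 2 of Appendix A gives $\mathbb E\|Hg_1-g_1\|^2\gtrsim1$ for large $N$. If $k\ge k_0$, then $\ell^2\ge q\to\infty$. Step 3 eventually takes $L=G$ and $J=1$, with the same conclusion. By the coupling in Step 1 with $\alpha=1$, the sum of the two risks is at least a positive constant minus $O(1/n)$.

(b) Here $s=\gamma$ and $n_{\rm eff}/n\to0$. Apply Theorem 1.

(c) Put $a=2+d/\gamma$. By Theorems 1 and 2, up to constants and logarithms, $R^*\le\varepsilon^2$ is equivalent to
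$$N\ge\varepsilon^{-a},\qquad n\,(n/N)^{(d-4)_+/2}\ge\varepsilon^{-(a-\Delta)},\qquad n\ge N^{1-2/d}\varepsilon^{-2/\kappa}.$$
The last two conditions are weakest at $N=\varepsilon^{-a}$. The second then requires $n$ to have exponent at least $a-\min\{\Delta,2\Delta/(d-2)\}$. The third requires at least $a-(2\Delta+4)/d$. Both exponents are below $a$, so the constraint $m\ge n$ can be met. ∎

## Appendix D. Proof of Theorem 4

Apply Lemma 6 with $J=1$ and $L=3\lfloor(N/100)^{1/d}/6\rfloor$. Then $3\le L\le N^{1/d}/2$, $N\delta^d\ge100$ and $2\delta\le20N^{-1/d}$. The event has probability above $0.99$, and its conclusion holds for all the forests simultaneously.

Let $T_b,C_b$ be the matrices used at pass $b$, and let $V^{(b)}=(w^b)^{\mathsf T}(T_b-T_b^2)w^b$. Since $Z=Dg$, we have $w^{b+1}=Dg+C_bT_bw^b$, a sum of vectors with disjoint supports. Thus $\|w^b\|_\infty\le1$ for all $b$, and
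$$\|w^{b+1}\|^2\le n+\|T_bw^b\|^2\le n+\|w^b\|^2-V^{(b)} .$$
Summing gives $\sum_{b\le B}V^{(b)}\le Bn+N$. By Lemma 6, every pass with $\|\hat\tau^b-\tau\|^2\le1/1536$ has $V^{(b)}\ge N^{1-2/d}/2048$. Dividing the two bounds proves the theorem. ∎
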